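\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{How Many Consensus Rounds Does Navigation Need When Sensors Predict the Control Input?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the communication requirement in the navigation architecture of He, Hashemi, and Johansson can be reduced. In that architecture, the sensors never receive the control input. Each predicts it from its own estimate and then runs $L$ consensus rounds. We consider their double-integrator robot with one additional unstable mode, actuated with strength $\eps$, and a single measuring sensor. The measuring and reporting sensors are placed in the worst way, after which arbitrary constant gains may be chosen. For small $\eps$ and on every connected graph, we prove that the threshold on $L$ equals the uniform mixing time at accuracy $\eps$, up to a constant number of relaxation times. Hence the term $\log\norm{BK}$ in the known sufficient condition has the optimal coefficient, whereas its term $\frac32\log N$ for $N$ sensors can be lowered to $\log N$ and, on stars, no further. Moreover, on every connected graph that is not complete, there are plants for which one round suffices with a broadcast input while the threshold with a predicted input is arbitrarily large. For scalar plants with a large pole $a$, we show that mixing accuracy of order $a^{-2}$ is necessary and sufficient under any nonnegative averaging weights.
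\end{abstract}

\begin{IEEEkeywords}
Navigation, distributed estimation, lower bounds, mixing time, separation principle
\end{IEEEkeywords}

\section{Introduction}
A robot that is localized by a distributed sensor network (DSN) saves communication if it need not report its control input to every sensor. He, Hashemi, and Johansson \cite{he} proposed an architecture with this property. During a task, the robot listens to one sensor and transmits nothing. Each sensor substitutes its own estimate into the feedback law, and the sensors average their estimates $L$ times per sample. Theorem~1 of \cite{he} bounds the estimation and tracking errors when $L$ is large enough. If one of the $N$ sensors supplies the measurements, its condition has the form
\begin{equation}\label{old}
L\ge\frac{\log\norm{BK}+\frac32\log N+O(1)}{\log(1/\lambda)}
\end{equation}
for $\norm{BK}\ge1$. Here $B$ is the input matrix, $K$ is the control gain, and $\lambda$ is the contraction factor of one round. An observer that knows the input has error dynamics free of $B$ and $K$. This raises the question of whether the first term in \eqref{old} is a real cost of predicting the input, or whether better gains would remove it.

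Communication requirements have been studied extensively for estimation with a known or absent input. Khan and Jadbabaie \cite{khan} quantify, through a norm condition, the instability that one round per sample can track. Fattore et al.\ \cite{fattore} give exact solvability conditions for a class of single-round observers. Several rounds per sample are used in \cite{wang}, while augmented states \cite{park} or mode-dependent weights \cite{mitra} make one round sufficient.

For predicted inputs, the work closest to ours besides \cite{he} is that of Savas et al.\ \cite{savas}. They use the small-gain theorem to certify a set of controllers for a given estimator, and they study how this set depends on the number of rounds. Fioravanti et al.\ \cite{fioravanti} eliminate the prediction error by exact finite-time averaging. Other designs change the estimator, by adding a dynamic compensator \cite{multi} or discontinuous continuous-time coupling \cite{cao}. These works construct stable loops. We are not aware of an earlier lower bound on the number of rounds under input prediction that holds for all gains and matches a sufficient condition.

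Such a bound does not follow from the classical fragility of an unstable pole near a zero \cite{freudenberg}, although that phenomenon suggests our example. The designer knows the network exactly and may tune the gains to its imperfect averaging. The proof must exclude every such tuning, for a closed loop whose order grows with $N$.

\subsection*{Contributions}
Our lower bounds concern the estimator of \cite{he} with arbitrary constant gains, one measuring sensor, and the worst placement of the measuring and reporting sensors.
\begin{enumerate}
\item We give a sufficient condition in terms of the uniform mixing error of the network (Theorem~\ref{thm:upper}). It holds for general plants and measurements and remains valid when the active DSN switches.
\item We prove matching converses for scalar plants with a large pole (Theorem~\ref{thm:scalar}) and for plants with a weakly actuated unstable mode (Theorem~\ref{thm:weak}). When such a mode is added to a plant without zeros, such as one axis of the robot in \cite{he}, this determines the threshold on $L$ on every connected graph up to $O(1/(1-\lambda))$ rounds (Corollary~\ref{cor:rounds}).
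\item We show that the cost of predicting the input is unbounded on every connected graph that is not complete, even when the state matrix and the measurements are fixed (Corollary~\ref{cor:gap}).
\end{enumerate}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:upper} gives the sufficient condition, and Section~\ref{sec:lower} gives the converses. Section~\ref{sec:examples} evaluates them on two networks, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendix.

\textbf{Notations}. We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\adj$ for the adjugate. The all-ones vector is $\one$, and $J=\one\one^{\sf T}/N$. The symbol $\preceq$ denotes the semidefinite order, and $(x;y)$ stacks $x$ above $y$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Motivating example}
One axis of the robot simulated in \cite{he}, with sampling period $T>0$ and a position measurement, is described by
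\begin{equation}\label{robot}
A_0=\begin{pmatrix}1&T\\0&1\end{pmatrix},\quad
B_0=\begin{pmatrix}0\\T\end{pmatrix},\quad C_0=(1,0).
\end{equation}
Suppose that the robot also has an unstable mode $a$, which appears in the measurement but responds weakly to the input. The resulting plant $\Sigma_\eps$, with $0<\eps\le1$, is
\begin{equation}\label{weak}
A=\diag(a,A_0),\quad B=(\eps;B_0),\quad C=(1,C_0).
\end{equation}
Only $B$ depends on $\eps$, so sensors that know the input face the same estimation problem for every $\eps$. Stabilization, however, needs a control gain of order $1/\eps$. If the sensors predict the input, this gain multiplies every disagreement between their estimates.

\subsection{Model of the robot and the estimator}
During one task, the plant and the $N\ge2$ active sensors obey
\begin{align*}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t),
\end{align*}
where $x(t)\in\mathbb R^n$, $\norm{w(t)}\le q_w$, and $\norm{v_i(t)}\le q_v$. A reference trajectory $r(t+1)=Ar(t)+Bu_r(t)$ is known to all parties. The robot receives the estimate of a \emph{reporting sensor} $s$. With the argument $t$ suppressed and $+$ marking the next sample, Algorithms~1 and~2 of \cite{he} read
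\begin{equation}\label{arch}
\begin{split}
\hat u_j&=K(\hat x_j-r)+u_r,\qquad u=\hat u_s,\\
\hat x_i^+&=\sum_jM_{ij}\big[A\hat x_j+B\hat u_j+G_j(y_j-C_j\hat x_j)\big].
\end{split}
\end{equation}
The matrix $M$ represents all consensus rounds of one sample. At a task switch, the newly active sensors start from a common estimate handed over by the robot. Throughout, $F=A+BK$.

\subsection{Model of the sensor network}
Let $\mathcal L$ be the Laplacian of a connected undirected graph and $\lambda_{\max}$ its largest eigenvalue. For $0<\alpha<2/\lambda_{\max}$, put
\[
W=I-\alpha\mathcal L,\qquad \lambda=\norm{W-J}<1.
\]
The choice in \cite{he} is $M=W^L$. We allow other protocols too.

\begin{assumption}\label{ass:M}
The matrix $M$ satisfies $M\one=\one$ and is of at least one of the following types:
\begin{itemize}
\item[(M1)] all entries of $M$ are nonnegative;
\item[(M2)] $M$ is symmetric and $0\preceq M\preceq I$;
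\item[(M3)] $M=W^L$ for some $L\ge1$.
\end{itemize}
\end{assumption}
This assumption is in force throughout. Note that $W^L$ is of type (M2) if $L$ is even or $\alpha\le1/\lambda_{\max}$.

Fix a probability vector $\pi$ with $\pi^{\sf T}M=\pi^{\sf T}$, taking $\pi=\one/N$ when $M$ is symmetric. The \emph{uniform mixing error} is
\[
\delta(M)=\max_{i,j}|M_{ij}/\pi_j-1|,
\]
with $\delta(M)=\infty$ if some $\pi_j=0$. The \emph{uniform mixing time} of $W$ is
\[
\tau(\theta)=\min\{L\ge1:\delta(W^L)\le\theta\},
\]
and $1/(1-\lambda)$ is its relaxation time \cite{levin}. Comparing the largest entry of $W^L-J$ with its norm gives
\begin{equation}\label{spectral}
\lambda^L\le\delta(W^L)\le N\lambda^L.
\end{equation}

\subsection{Problem of interest}
Let $\Sigma=(A,B,C)$ have one input and one output. A \emph{placement} is a pair $(m,s)$ of sensors, possibly equal, where $s$ reports and only $m$ measures. That is, $C_m=C$ and $C_i=0$ for $i\ne m$. If $(A,C)$ is observable, the collective detectability assumed in \cite{he} holds. Write $G=G_m$, remove the noise, and subtract $r$ from the state and from all estimates. The closed loop becomes
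\begin{equation}\label{loop}
\begin{split}
x^+&=Ax+BK\hat x_s,\\
\hat x_i^+&=\sum_jM_{ij}F\hat x_j+M_{im}GC(x-\hat x_m).
\end{split}
\end{equation}

\begin{definition}
The matrix $M$ \emph{serves} $\Sigma$ if, for every placement, there are real gains $K$ and $G$ for which \eqref{loop} has spectral radius at most one.
\end{definition}

The gains may depend on $M$, $m$, and $s$, and their size is unrestricted. If $M$ does not serve $\Sigma$, then for some placement every design admits an exponentially growing estimation error or tracking deviation. We ask two questions.
\begin{enumerate}
\item How small must $\delta(M)$ be for $M$ to serve a plant? (Theorems~\ref{thm:upper}--\ref{thm:weak})
\item How many rounds does this take, compared with a broadcast input? (Corollaries~\ref{cor:rounds} and~\ref{cor:gap})
\end{enumerate}

\section{A Sufficient Mixing Condition}\label{sec:upper}
Consider arbitrary $A$, $B$, and $\{C_i\}$. Suppose that the matrix $A_o=A-\sum_j\pi_jG_jC_j$ satisfies $\norm{A_o^t}\le\Gamma\varrho^t$ for all $t\ge0$, where $0<\varrho<1$. Denote
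\begin{align*}
g&=\textstyle\sum_j\pi_j\norm{G_jC_j},&
\kappa&=1+\norm A+2\norm{BK}+g,\\
\varpi&=(1+\varrho)/2,&
q&=q_w+q_v\textstyle\sum_j\pi_j\norm{G_j}.
\end{align*}

\begin{theorem}\label{thm:upper}
Suppose that
\begin{equation}\label{suff}
\delta(M)\le\frac{1-\varrho}{8\Gamma\kappa(1+g)}.
\end{equation}
In a task starting at time $t_0$, the errors $e_i=\hat x_i-x$ satisfy
\[
\norm{e_i(t)}\le\Gamma\varpi^{t-t_0}\big(\norm{e_s(t_0)}+4\kappa D_0\big)+\frac{4\Gamma q}{1-\varrho},
\]
where $D_0=\max_j\norm{\hat x_j(t_0)-\hat x_s(t_0)}$. If also $\rho(F)<1$, the closed loop is Schur stable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

After a handover, $D_0=0$. A switch of the active DSN therefore costs only the factor $\Gamma$ of the centralized observer.

\begin{remark}
The proof uses $\delta=\delta(M)$ only through the inequality $\sum_j|M_{ij}-\pi_j|b_j\le\delta\sum_j\pi_jb_j$, with $b_j$ equal to $1$, $\norm{G_jC_j}$, or $\norm{G_j}$. If each of these is comparable across sensors and $M=W^L$, then $\delta$ can be replaced by $O(\sqrt N\lambda^L)$. This is the order obtained in \cite{he} for that case.
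\end{remark}

\section{Lower Bounds on Communication}\label{sec:lower}
\subsection{Necessary mixing accuracy}
For the scalar plant $(a,1,1)$ with deadbeat gains, both $\kappa$ and $g$ have order $a$. The next theorem shows that their product in \eqref{suff} has the right order.

\begin{theorem}\label{thm:scalar}
There are absolute constants $a_*$ and $c_*$ such that the following holds for $a\ge a_*$. If $\delta(M)\le1/(160a^2)$, then $M$ serves $(a,1,1)$. If $M$ serves $(a,1,1)$, then $\delta(M)\le c_*/a^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

To isolate the control gain, we now fix $A$ and $C$ and study \eqref{weak}, with a general base plant in place of \eqref{robot}. Let
\[
\chi_0(z)=\det(zI-A_0),\quad \nu_0(z)=C_0\adj(zI-A_0)B_0.
\]

\begin{assumption}\label{ass:plant}
The base plant $(A_0,B_0,C_0)$ has one input and one output, is controllable and observable, and satisfies $\nu_0(0)\ne0$. The number $a$ is real, $|a|>1$, and $\chi_0(a)\ne0$.
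\end{assumption}
The base plant \emph{has no zeros} if $\nu_0$ is constant. This holds for \eqref{robot}, where $\nu_0=T^2$.

\begin{theorem}\label{thm:weak}
Under Assumptions~\ref{ass:M} and~\ref{ass:plant}, the infimum of $\norm{BK}$ over the stabilizing state feedbacks for $\Sigma_\eps$ is $\Theta(1/\eps)$. Moreover, there are positive constants $c_1,c_2,\delta_0,a_0,\eps_0$, depending only on the base plant and $a$, such that for $0<\eps\le\eps_0$:
\begin{enumerate}
\item If $\delta(M)\le c_1\eps$, then $M$ serves $\Sigma_\eps$, with a Schur stable closed loop.
\item If $M$ serves $\Sigma_\eps$, then $\delta(M)\le c_2\eps$, provided that at least one of the following holds:
\begin{itemize}
\item[(a)] $\delta(M)\le\delta_0$;
\item[(b)] $M$ also serves the scalar plant $(a_0,1,1)$;
\item[(c)] $M$ is of type (M2) and the base plant has no zeros.
\end{itemize}
\end{enumerate}
\end{theorem}
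\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

None of these constants depends on the network or on its size.

\subsection{Number of rounds}
Let $L_\eps$ be the least positive integer such that $W^L$ serves $\Sigma_\eps$ for all $L\ge L_\eps$. No valid condition of the form \eqref{old} can have a smaller threshold.

\begin{corollary}\label{cor:rounds}
Let Assumption~\ref{ass:plant} hold with a base plant that has no zeros, and let $\eps\le\eps_0$. For every connected graph and every $\alpha\in(0,2/\lambda_{\max})$,
\begin{equation}\label{exact}
|L_\eps-\tau(\eps)|\le\frac{c}{1-\lambda},
\end{equation}
where $c$ depends only on the base plant and $a$. If $\alpha\le1/\lambda_{\max}$, then \eqref{exact} also holds for the least $L\ge1$ such that $W^L$ serves $\Sigma_\eps$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:column}(iii) in the Appendix, $\delta(W^L)\le c_1\eps$ for all $L\ge\tau(c_1\eps/3)$. Thus $L_\eps\le\tau(c_1\eps/3)$. One of $L_\eps$ and $L_\eps+1$ is even, so case (c) of Theorem~\ref{thm:weak} gives $\tau(c_2\eps)\le L_\eps+1$. If $\alpha\le1/\lambda_{\max}$, case (c) applies to every $L$ for which $W^L$ serves $\Sigma_\eps$. Finally, Lemma~\ref{lem:column}(iii) yields
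\[
0\le\tau(\theta')-\tau(\theta)\le2+\frac{\log(3\theta/\theta')}{1-\lambda}
\]
for $0<\theta'\le\theta$. Both claims follow.
\end{proof}

With a \emph{broadcast input}, each sensor uses $u$ in place of $\hat u_j$ in the second line of \eqref{arch}.

\begin{corollary}\label{cor:gap}
Fix a connected graph that is not complete, a step size $\alpha\in(0,2/\lambda_{\max})$, and the base plant \eqref{robot}. There is an $a>1$ with the following properties. With a broadcast input and $L=1$, the closed loop for $\Sigma_\eps$ can be made Schur stable for every $\eps$ and every placement. With a predicted input,
\[
L_\eps=\frac{\log(1/\eps)}{\log(1/\lambda)}+O(1)\qquad(\eps\to0),
\]
where the $O(1)$ term may depend on the graph, $\alpha$, $T$, and $a$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{remark}
This growth already occurs for one fixed pair of distinct sensors. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $W$ for the eigenvalues $\pm\lambda$. Since $\Pi\ne0$ and $\Pi\one=0$, there are $s\ne m$ with $\Pi_{sm}\ne0$. For all large even $L$, \eqref{spectral} gives
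\[
|N(W^L)_{sm}-1|\ge\tfrac12|\Pi_{sm}|\,\delta(W^L).
\]
The proof of case (a) applies to this placement, with constants that also depend on $|\Pi_{sm}|$. Hence all gains fail for it at every even $L$ between a constant and $\log(1/\eps)/\log(1/\lambda)-O(1)$.
\end{remark}

\section{Examples}\label{sec:examples}
We return to the motivating example with a fixed $a>1$ and $\eps\le\eps_0$. The design in \cite{he} requires $A-G_mC/N$ to be Schur stable, so $\norm{G_mC}$ is at least of order $N$. The parameter $\gamma$ in \cite[Theorem~1]{he} is at least $\sqrt N\norm{BK}$, and that theorem requires $\gamma\norm{G_mC}\lambda^L\le1$. Its condition therefore forces
\[
L\log(1/\lambda)\ge\log(1/\eps)+\tfrac32\log N-O(1).
\]
In this section, all $O(1)$ terms are independent of $N$ and $\eps$.

\emph{Star.} Let $N\ge3$ and $\alpha=1/N$. Then $\lambda=1-1/N$, and $(W-J)/\lambda$ projects onto the zero-sum vectors supported on the leaves. Thus $\delta(W^L)=N\lambda^L(N-2)/(N-1)$, and Corollary~\ref{cor:rounds} gives
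\[
L_\eps\log(1/\lambda)=\log(1/\eps)+\log N+O(1).
\]
By \eqref{spectral} and Theorem~\ref{thm:weak}, the coefficient $\frac32$ can be lowered to $1$ on every graph. The star shows that no smaller coefficient works on all graphs.

\emph{Path.} Let $\alpha=1/4$. The eigenvalues of $W$ are $\cos^2(j\vartheta)$ for $0\le j<N$, where $N\vartheta$ is a right angle. They satisfy $\cos^2(j\vartheta)\le\cos^{2j}\vartheta=\lambda^j$. The squared entries of the unit eigenvectors are at most $2/N$. Hence $\delta(W^L)\le2\lambda^L/(1-\lambda^L)$, and
\[
L_\eps\log(1/\lambda)=\log(1/\eps)+O(1).
\]
On the path, the term in $\log N$ disappears entirely.

\section{Conclusions}\label{sec:end}
For a robot with a weakly actuated unstable mode and one measuring sensor, we determined the worst-case number of rounds needed by the architecture of \cite{he}, up to a constant number of relaxation times. The dependence of \eqref{old} on the control gain cannot be removed by any choice of constant gains, while its dependence on the network can be replaced by the uniform mixing time. The lower bounds do not cover time-varying gains, matrix-valued consensus weights, or estimators with additional states such as those in \cite{park,multi}.

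\appendix
\subsection{Useful lemmas}
For a placement $(m,s)$, gains $K,G$, and $t\ge1$, denote
\begin{align*}
\mu_t&=(M^t)_{mm},&X_t&=CF^{t-1}G,\\
\sigma_t&=(M^t)_{sm},&Y_t&=KF^{t-1}G.
\end{align*}
Let $\chi(z)=\det(zI-A)$ and $\nu(z)=C\adj(zI-A)B$. With sums over $t\ge1$, define
\begin{equation}\label{h}
h(z)=\chi(z)\Big(1+\sum_t\frac{\mu_tX_t}{z^t}\Big)-\nu(z)\sum_t\frac{\sigma_tY_t}{z^t},
\end{equation}
and write $H(\zeta)=\zeta^nh(1/\zeta)=\sum_{k\ge0}H_k\zeta^k$.

\begin{lemma}\label{lem:char}
If \eqref{loop} has spectral radius at most one, then $\rho(F)\le1$. Moreover, $H_0=1$, and $H$ is analytic and has no zero in $|\zeta|<1$.
\end{lemma}
\begin{proof}
The subspace $\hat x_1=\dots=\hat x_N=x$ is invariant and has dynamics $F$, so $\rho(F)\le1$. The powers of $M$ are bounded. Hence
\[
R_i=\sum_t(M^t)_{im}F^{t-1}Gz^{-t}
\]
converges for $|z|>1$, and $zR_i=\sum_jM_{ij}FR_j+M_{im}G$. In particular, $H$ is analytic, and $H_0=1$ since $\chi$ is monic of degree $n$ and $\deg\nu<n$. We have
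\[
h(z)=\det\begin{pmatrix}zI-A&-BKR_s\\-C&1+CR_m\end{pmatrix}.
\]
Suppose that $h(z)=0$ with $|z|>1$. Take a nonzero null vector $(x;\iota)$ of this matrix and put $\hat x_i=R_i\iota$. Then $\iota=C(x-\hat x_m)$, so $(x;\hat x_1;\dots;\hat x_N)\ne0$. This is an eigenvector of \eqref{loop} with eigenvalue $z$, a contradiction.
\end{proof}

The next lemma is a standard consequence of Carath\'eodory's inequality. Its hypothesis is known as Taylor domination \cite{batenkov}. For earlier uses of analytic functions that omit values in stabilization problems, see \cite{blondel}.

\begin{lemma}\label{lem:dom}
Fix integers $l\ge1$ and $j\ge0$, and reals $\Lambda\ge1$ and $0<b<1$. Let $H$ be analytic and zero-free in the unit disc, with $H_0=1$. Put $Q=\max_{0\le k\le l}|H_k|$. If $|H_k|\le\Lambda k^jQ$ for all $k\ge1$, then $Q\le c$ and $|H(\zeta)|\ge1/c$ on $|\zeta|\le b$, where $c$ depends only on $l,j,\Lambda,b$.
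\end{lemma}
\begin{proof}
Let $R=(1+b)/2$. On $|\zeta|\le R$ we have $|H|\le c'Q$, with $c'=1+\Lambda\sum_{k\ge1}k^jR^k$. Thus the analytic function $\log H=\sum_{k\ge1}\ell_k\zeta^k$ has real part at most $\beta=\log(c'Q)$ there. Carath\'eodory's inequality states that then $|\ell_k|\le2\beta R^{-k}$. Each $H_k$ is a fixed polynomial of degree at most $k$ in $\ell_1,\dots,\ell_k$. Hence $Q\le c''(1+\log(c'Q))^l$, with $c''$ depending only on $l$ and $R$. This bounds $Q$, and therefore $\beta$. Finally, $|\log H(\zeta)|\le2\beta\sum_{k\ge1}(b/R)^k$ for $|\zeta|\le b$.
\end{proof}

Call $m$ a \emph{worst column} if the maximum defining $\delta(M)$ is attained in column $m$. When $\delta(M)=\infty$, this means $\pi_m=0$.

\begin{lemma}\label{lem:column}
Let $m$ be a worst column, and let $\omega=\max_iM_{im}-\min_iM_{im}$.
\begin{itemize}
\item[(i)] Any two of the numbers $(M^t)_{im}$, with $t\ge1$ and $1\le i\le N$, differ by at most $6\omega$.
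\item[(ii)] If $M_{mm}\ne0$ and $\omega\le\theta|M_{mm}|$ with $\theta\le1/2$, then $\delta(M)\le2\theta$.
\item[(iii)] $\delta(W^{L+1+k})\le3\lambda^k\delta(W^L)$ for $L\ge1$ and $k\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
We start with (iii). Let $\bar W=W-J$, so that $\bar W^L=W^L-J$. For even $L$, apply the Cauchy--Schwarz inequality to $\bar W^{L/2}\bar W^k\bar W^{L/2}$. It gives
\[
|(\bar W^{L+k})_{ij}|\le\lambda^k\max_l(\bar W^L)_{ll},
\]
so $\delta(W^{L+k})\le\lambda^k\delta(W^L)$. Since $\alpha\mathcal L_{ii}<2$, the absolute row sums of $W$ are at most $3$. Hence $\bar W^{L+1}=W\bar W^L$ gives $\delta(W^{L+1})\le3\delta(W^L)$, which reduces odd $L$ to the even case.

For (i) and type (M1), each $(M^t)_{im}$ is a convex combination of the entries of column $m$. For the other types, let $E=M-J$. Its largest absolute entry $e=\delta(M)/N$ lies in column $m$, which sums to zero. Thus $e\le\omega$. The entries of $E^t=M^t-J$ are at most $e$ in modulus for type (M2), because $0\preceq E^t\preceq E$. For type (M3) they are at most $3e$, by (iii). This proves (i).

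For (ii), $\pi_m=\sum_i\pi_iM_{im}$ implies $|M_{im}-\pi_m|\le\omega$ for all $i$. Therefore $\pi_m\ge|M_{mm}|/2>0$ and $\delta(M)\le\omega/\pi_m\le2\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
As in \cite{he}, we split the error into a common part and a disagreement. We measure the latter by its maximum over the sensors.

Write $e_j=\bar e+\Delta_j$, starting from $\bar e(t_0)=e_s(t_0)$. By \eqref{arch}, $e_i^+=\sum_jM_{ij}\tilde e_j$, where
\begin{align*}
\tilde e_j={}&[A\bar e-BK\Delta_s-w]\\
&+[F\Delta_j-G_jC_j(\bar e+\Delta_j)+G_jv_j].
\end{align*}
Define $\bar e^+=\sum_j\pi_j\tilde e_j$. Then $\Delta_i^+=\sum_j(M_{ij}-\pi_j)\tilde e_j$, and the first bracket cancels in this sum.

The norm $|y|_*=\sup_{t\ge0}\varrho^{-t}\norm{A_o^ty}$ satisfies $\norm y\le|y|_*\le\Gamma\norm y$ and $|A_oy|_*\le\varrho|y|_*$. With $D=\max_j\norm{\Delta_j}$ and $\delta=\delta(M)$, we obtain
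\begin{align*}
|\bar e^+|_*&\le\varrho|\bar e|_*+\Gamma(\kappa D+q),\\
D^+&\le\delta(g|\bar e|_*+\kappa D+q).
\end{align*}
Condition \eqref{suff} gives $4\kappa\delta\le1$ and $4\Gamma\kappa g\delta\le(1-\varrho)/2$. Hence $V=|\bar e|_*+4\Gamma\kappa D$ satisfies
\[
V^+\le\varpi|\bar e|_*+2\Gamma\kappa D+2\Gamma q\le\varpi V+2\Gamma q.
\]
Since $\norm{e_i}\le V$, iteration proves the bound. The last claim follows from $(x-r)^+=F(x-r)+BKe_s+w$.\qed

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}
For sufficiency, take $K=-a$ and $G=a/\pi_m$. Then $F=A_o=0$, $g=a$, and $\kappa=1+4a$. For $a\ge1$, Theorem~\ref{thm:upper} applies with $\Gamma=1$ and $\varrho=1/2$.

For necessity, let $m$ be a worst column. Its entries have range $\omega$, so some $s$ satisfies $|\sigma_1-\mu_1|\ge\omega/2$. Take gains for which \eqref{loop} has spectral radius at most one. Then $|F|\le1$ by Lemma~\ref{lem:char}. Expanding \eqref{h} with $K=F-a$ gives $H_1=G\mu_1-a$ and
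\[
H_{t+1}=GF^{t-1}\big[a(\sigma_t-\mu_t)+F(\mu_{t+1}-\sigma_t)\big],\quad t\ge1.
\]
For $a\ge24$, Lemma~\ref{lem:column}(i) yields
\begin{align*}
|H_2|&\ge(a/2-6)|G|\omega\ge a|G|\omega/4,\\
|H_{t+1}|&\le6(a+1)|G|\omega\le25|H_2|.
\end{align*}
By Lemmas~\ref{lem:char} and~\ref{lem:dom}, there is an absolute constant $c_0$ with $|H_1|,|H_2|\le c_0$. Let $a_*=\max\{24,2c_0\}$. For $a\ge a_*$ we get $|G\mu_1|\ge a/2$ and $|G|\omega\le4c_0/a$. Hence $\mu_1\ne0$ and $\omega/|\mu_1|\le8c_0/a^2\le1/6$. Lemma~\ref{lem:column}(ii) gives $\delta(M)\le16c_0/a^2$.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide constants that depend only on the base plant and $a$. The same dependence is meant when $\eps_0$ or $\delta_0$ is taken small. Let $d=n-1$ be the order of the base plant.

\emph{1) The control gain and sufficiency.}
Divide the first state coordinate by $\eps$. This leaves $A$ unchanged and replaces $B$ and $C$ by $\bar B=(1;B_0)$ and $C_\eps=(\eps,C_0)$. Since $\chi_0(a)\ne0$, the fixed pairs $(A,\bar B)$ and $(A,C)$ are controllable and observable, respectively. In the new coordinates, write $K=(k_1,K')$ and $G=(\gamma;G')$.

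Suppose that $\rho(F)\le1$. By single-input pole placement, $K$ is a fixed affine function of the coefficients of $\det(zI-F)$, which are bounded. Hence $\norm K\lesssim1$, and unitary triangularization gives $\norm{F^{t-1}}\lesssim t^n$. Moreover,
\[
|k_1\chi_0(a)|=|\det(aI-F)|\ge(|a|-1)^n,
\]
so $|k_1|\gtrsim1$. In the original coordinates the gain is $(k_1/\eps,K')$, which proves the claim on $\norm{BK}$.

Fix $G^0$ with $A-G^0C$ Schur stable. Apply Theorem~\ref{thm:upper} in the original coordinates, with a stabilizing $K$ and $G_m=G^0/\pi_m$. The quantities $\Gamma$, $\varrho$, and $g$ are constants, and $\kappa\lesssim1/\eps$. This proves part 1).

\emph{2) Common estimates for necessity.}
From now on we use the new coordinates and assume that $M$ serves $\Sigma_\eps$. Whenever a placement is chosen, we take gains for which Lemma~\ref{lem:char} applies. Denote
\begin{gather*}
S=\norm G,\qquad Q=\max_{0\le k\le2n}|H_k|\ge1,\\
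U=\sup_{t\ge1}t^{-n}\big(|\mu_tX_t|+|\sigma_tY_t|\big).
\end{gather*}
Step 1 and $Y_1=k_1\gamma+K'G'$ give
\begin{equation}\label{size}
|X_t|+|Y_t|\lesssim t^nS,\qquad S\lesssim|Y_1|+\norm{G'}.
\end{equation}
In particular, $U$ is finite. We have
\begin{equation}\label{factor}
\chi=(z-a)\chi_0,\qquad \nu=\eps\chi_0+(z-a)\nu_0.
\end{equation}
Thus $h(a)=-\eps\chi_0(a)\sum_t\sigma_tY_ta^{-t}=O(\eps U)$. Lemma~\ref{lem:dom} with $b=1/|a|$ now gives the implication
\begin{equation}\label{key}
|H_k|\lesssim k^nQ\ \ \forall k\ge1\ \Longrightarrow\ Q\lesssim1\lesssim\eps U.
\end{equation}

The vectors $\xi_t=F^{t-1}G$ obey $\xi_{t+1}=A\xi_t+\bar BY_t$. Taking $z$-transforms gives
\[
\chi\sum_tX_tz^{-t}-\nu\sum_tY_tz^{-t}=P(z),
\]
where
\[
P(z)=C_\eps\adj(zI-A)G=C\adj(zI-A)(\eps\gamma;G').
\]
This polynomial has degree less than $n$. For a number $p>0$ to be chosen, write $\mu_t=p(1+\phi_t)$ and $\sigma_t=p(1+\psi_t)$. Then
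\begin{equation}\label{split}
h=\chi+pP+p\chi\sum_t\frac{\phi_tX_t}{z^t}-p\nu\sum_t\frac{\psi_tY_t}{z^t}.
\end{equation}

\emph{Claim.} Let $0\le\theta\le2$. Suppose that $|\phi_t|,|\psi_t|\le6\theta$ for all $t$ and that
\begin{equation}\label{goal}
\theta pS\lesssim Q+\eps pS.
\end{equation}
Then $\theta\lesssim\eps$.

To prove this, let $c$ be the constant in \eqref{goal}. We may assume $\theta>2c\eps$, so that $\theta pS\le2cQ$. For $k>n$, the first two terms of \eqref{split} do not contribute to $H_k$. Hence $|H_k|\lesssim k^n\theta pS\lesssim k^nQ$. For $k\le n$, we have $|H_k|\le Q$. Since $U\lesssim pS$, \eqref{key} gives $\theta pS\lesssim1\lesssim\eps pS$, which proves the claim.

\emph{3) Cases (a) and (b).}
Let $\delta=\delta(M)\le\delta_0\le1$. Choose $(m,s)$ with $|M_{sm}/\pi_m-1|=\delta$, and let $p=\pi_m$. The matrix $E=M-\one\pi^{\sf T}$ satisfies $E^t=M^t-\one\pi^{\sf T}$ and, by induction, $|(E^t)_{ij}|\le\delta^t\pi_j$. Thus
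\[
|\phi_t|,|\psi_t|\le\delta^t,\qquad|\psi_1|=\delta.
\]
Comparing the coefficients of $z^{n-1},\dots,z^0$ in \eqref{split} shows that those of $pP$ are $O(Q+\delta pS)$. As $(A,C)$ is observable, the fixed linear map $y\mapsto C\adj(zI-A)y$ is injective. Hence $p\norm{(\eps\gamma;G')}\lesssim Q+\delta pS$. Since $X_1=C(\eps\gamma;G')$, we get
\begin{equation}\label{low}
p\norm{G'}+p|X_1|\lesssim Q+\delta pS.
\end{equation}
The coefficient of $z^{-1}$ in \eqref{split} is
\[
H_{n+1}=p\chi(0)\phi_1X_1-p\nu(0)\psi_1Y_1+O(\delta^2pS).
\]
For small $\eps$, the number $\nu(0)=\eps\chi_0(0)-a\nu_0(0)$ is bounded away from zero. With \eqref{low}, this gives $\delta p|Y_1|\lesssim Q+\delta^2pS$. By \eqref{size} and \eqref{low},
\[
\delta pS\lesssim Q+\delta^2pS.
\]
For small $\delta_0$, the last term is absorbed into the left side. The claim with $\theta=\delta$ then proves case (a).

Case (b) reduces to case (a) by Theorem~\ref{thm:scalar}, with $a_0=\max\{a_*,\sqrt{c_*/\delta_0}\}$.

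\emph{4) Case (c): estimates for any reporting sensor.}
Choose $m$ to maximize $M_{mm}$. Since $M-J\succeq0$, this is a worst column. From $J\preceq M^{t+1}\preceq M^t\preceq M$ we get
\[
\mu_1\ge\mu_2\ge\dots>0,\qquad|\sigma_t|\le\mu_1.
\]
In particular, $\omega\le2\mu_1$ and $U\lesssim\mu_1S$.

As $\nu_0$ is a nonzero constant, $C_0A_0^jB_0=0$ for $j<d-1$ and $C_0A_0^{d-1}B_0=\nu_0$. The recursion for $\xi_t$ therefore gives
\begin{align*}
X_t&=C_0A_0^{t-1}G'+O(\eps S),\qquad1\le t\le d,\\
X_{d+1}&=C_0A_0^dG'+\nu_0Y_1+O(\eps S).
\end{align*}
Let $X_*=\max_{t\le d}|X_t|$. Observability of the base plant gives $\norm{G'}\lesssim X_*+\eps S$. For small $\eps$, it follows with \eqref{size} that
\begin{equation}\label{flat}
S\lesssim X_*+|Y_1|,\quad|X_{d+1}-\nu_0Y_1|\lesssim X_*+\eps S.
\end{equation}
These bounds imply $S\lesssim X_*+|X_{d+1}|$ for small $\eps$. Since $\mu_t$ is nonincreasing, $\mu_{d+1}S\lesssim U$.

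Put $Z=Q+\eps U$ and $\chi_0^*(\zeta)=\zeta^d\chi_0(1/\zeta)$, and define
\[
\Psi(\zeta)=\chi_0^*(\zeta)\sum_t\mu_tX_t\zeta^t-\nu_0\zeta^d\sum_t\sigma_tY_t\zeta^t.
\]
By \eqref{h} and \eqref{factor},
\[
H=(1-a\zeta)(\chi_0^*+\Psi)-\eps\zeta\chi_0^*\sum_t\sigma_tY_t\zeta^t.
\]
Dividing by $1-a\zeta$ as a formal power series shows that the coefficients $\Psi_1,\dots,\Psi_{2d}$ are $O(Z)$. Since $\chi_0^*(0)=1$, the first $d$ of them give, successively, $\mu_t|X_t|\lesssim Z$ for $t\le d$. The next one gives
\[
|\mu_{d+1}X_{d+1}-\nu_0\sigma_1Y_1|\lesssim Z.
\]
Combining these with \eqref{flat} and $\mu_{d+1}S\lesssim U$, we obtain
\begin{equation}\label{two}
\mu_dX_*\lesssim Z,\qquad|\sigma_1-\mu_{d+1}|\,|Y_1|\lesssim Z.
\end{equation}

\emph{5) Case (c): the first reporting sensor.}
We show that $\mu_{d+1}>\mu_1/2$. Suppose not, and take $s=m$, so that $\sigma_t=\mu_t$. Then \eqref{two} gives $\mu_1|Y_1|\lesssim Z$, and \eqref{flat} gives $\mu_dS\lesssim Z$. By \eqref{size},
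\[
\mu_t(|X_t|+|Y_t|)\lesssim t^nZ\qquad(t\ge d).
\]
For $t<d$ we already know that $\mu_t|X_t|\lesssim Z$, and then $\Psi_{d+t}=O(Z)$ gives $\mu_t|Y_t|\lesssim Z$. Thus $U\lesssim Q+\eps U$, and so $U\lesssim Q$ for small $\eps$. By \eqref{h}, $|H_k|\lesssim k^nQ$ for all $k\ge1$. Now \eqref{key} gives $1\lesssim\eps U\lesssim\eps$, which is false for small $\eps$.

\emph{6) Case (c): the second reporting sensor.}
The inequality of Step 5 involves only $M$ and $m$, so it remains true when $s$ and the gains change. Column $m$ has range $\omega$, so we can choose $s$ with $|\sigma_1-\mu_{d+1}|\ge\omega/2$. Let $p=\mu_1$ and $\theta=\omega/\mu_1\le2$. Lemma~\ref{lem:column}(i) gives $|\phi_t|,|\psi_t|\le6\theta$. By \eqref{two} and Step 5, we have $pX_*\lesssim Z$ and $\theta p|Y_1|\lesssim Z$. Hence \eqref{flat} yields
\[
\theta pS\lesssim Z\lesssim Q+\eps pS.
\]
The claim gives $\theta\lesssim\eps$. For small $\eps$, Lemma~\ref{lem:column}(ii) then gives $\delta(M)\lesssim\eps$.\qed

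\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
Since the graph is not complete, $W\ne J$ and $\lambda>0$. For any fixed $a>1$, the formula for $L_\eps$ follows from \eqref{spectral} and \eqref{exact}.

With a broadcast input, the errors evolve independently of $B$ and $K$, and $K$ can be any stabilizing state feedback. It remains to stabilize the error matrix
\[
\Phi=W\otimes A-(W\mathbf e_m\mathbf e_m^{\sf T})\otimes GC,
\]
where $\mathbf e_m$ is the $m$-th unit vector. We use a low gain. Let $a=1+b$ with $b>0$ small, and put $(A,C)$ in observer canonical form, with $\chi(z)=(z-1-b)(z-1)^2$. In this form, $A$ stays bounded as $b\to0$. Choose $G=NG^0$, where
\[
\det(zI-A+G^0C)=(z-1+b)^3.
\]
The entries of $G^0$ are the coefficients of $(z-1+b)^3-\chi(z)$, so $G=O(b)$.

Let $\lambda_1=1,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $W$, and let $w_j$ be the squared $m$-th entries of corresponding orthonormal eigenvectors. Then $w_1=1/N$. For $\lambda a<1$ and $|z|\ge1$, the rank-one determinant formula gives
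\begin{multline*}
\frac{\det(zI-\Phi)}{\prod_{j\ge2}\det(zI-\lambda_jA)}=(z-1+b)^3\\
+\chi(z)\sum_{j\ge2}w_j\lambda_jC(zI-\lambda_jA)^{-1}G.
\end{multline*}
As $|\lambda_j|\le\lambda<1$ for $j\ge2$, the sum is $O(b)$, uniformly in $m$ and $|z|\ge1$. In this region $|z-1+b|\ge b$, so $|\chi(z)|\le12|z-1+b|^3$. For small $b$, the right side therefore has no zero with $|z|\ge1$, and $\Phi$ is Schur stable.\qed

\end{document}
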